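# Network Utility Maximization Without Slowdown: The Exact Step-Size Threshold and Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhil and Sundaresan gave an always-feasible algorithm for network utility maximization in which the network repeatedly steps toward the proportionally fair allocation for the users' current bids. They proved convergence for vanishing steps, showed that a constant step can oscillate, and left the rate open. We determine exactly which constant steps work. For utilities of elasticity at most $R$, a step $\gamma\in(0,1]$ gives global convergence on every network if and only if $\gamma R\le2$ and $(\gamma,R)\ne(1,2)$. Below the threshold, a natural initialization gives relative error $O(\log n/k)$ after $k$ iterations with $n$ users, whatever the topology. We also prove a last-iterate bound for arbitrary steps and arbitrary elasticity, with an asymptotically optimal leading constant. Under bounded elasticity, the original steps have worst-case rate $\Theta(1/\log k)$. The results need neither strict concavity nor a polyhedral feasible set.

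## 1. Introduction and the main results

### 1.1 Background

Consider $n$ users whose rates must lie in a compact convex set $\mathcal A\subset\mathbb R_+^n$ that contains a strictly positive point. Link capacities give the standard case $\mathcal A=\{x\ge0:Ax\le c\}$. User $e$ has a private utility $w_e:(0,\infty)\to\mathbb R$ that is concave and differentiable, with $w_e'>0$. We set $w_e(0)=w_e(0+)$, which may be $-\infty$, and call the utilities *normalized* if every $w_e(0)=0$. The system problem is
$$W^\star=\max_{x\in\mathcal A}W(x),\qquad W(x)=\sum_e w_e(x_e).$$

Building on Kelly's decomposition [2, 3], Akhil and Sundaresan [1] proposed the following method, with steps $a_k\in(0,1]$.

**Algorithm 1** ([1]). Start from a strictly positive $x^{(0)}\in\mathcal A$. For $k=0,1,\dots$:

1. *User update.* User $e$ bids $p_e^{(k)}=x_e^{(k)}w_e'(x_e^{(k)})$.
2. *Network update.* Set
$$v^{(k)}=\arg\max_{v\in\mathcal A}\sum_e p_e^{(k)}\log v_e,\qquad x^{(k+1)}=x^{(k)}+a_{k+1}\bigl(v^{(k)}-x^{(k)}\bigr).$$

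Every iterate is feasible and strictly positive. Theorem 1 of [1] shows convergence to the optimum for link constraints, strictly concave utilities and $a_k=1/(k+1)$. As noted there, other vanishing nonsummable steps also work.

### 1.2 Three questions and the motivation for this work

- Must the steps vanish? For each constant step, [1] constructs utilities that oscillate, but it does not say which utilities are safe.
- How fast do the iterates converge? This is the open problem stated in [1].
- Which hypotheses on the utilities and the feasible set are needed?

### 1.3 Most relevant related works

The closest work is [1]. La and Anantharam [4] studied an iteration of the same kind, with a proof for a single link. Hou and Kumar [5] proposed a bidding game with constant damping and proved that its positive fixed points are optimal. Safe pricing methods [6] also keep the iterates feasible, through a different protocol.

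Zhao [7] proved the rate $\log n/(k+1)$ for the multiplicative gradient method on the simplex, and Chu and Li [8] analyze that method for log-homogeneous objectives. Related rates hold for proportional response [9] and Bregman gradient methods [10]. These results do not cover Algorithm 1 on a general network. Local stability is known to imply global stability for many scalar population models [11], and Theorem 1 below is a statement of that type in arbitrary dimension.

We borrow four ideas:

- telescoping an entropy-like potential [7, 9];
- coupling consecutive iterates in a Lyapunov function [12];
- comparing the last iterate with earlier ones [13];
- treating Hölder regularity as smoothness with an error term [14].

The proofs are self-contained.

### 1.4 Our main results

The utilities have *elasticity at most $R$* if every $s^Rw_e'(s)$ is nondecreasing. For twice differentiable utilities this means $-sw_e''(s)\le Rw_e'(s)$. Weighted $\alpha$-fair utilities have $R=\alpha$.

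Fix an optimal point $x^\star$ and put
$$\Delta_k=W^\star-W(x^{(k)}),\qquad t_k=\sum_{j=1}^ka_j,\qquad \kappa=\max_e\frac{x_e^\star}{x_e^{(0)}}\ge1 .$$
If $x^{(0)}$ is the proportionally fair point for equal bids, then $\kappa\le n$ by (3) below.

**Theorem 1.** *Let $R\ge0$ and $a_k\equiv\gamma\in(0,1]$. Then $\Delta_k\to0$ for every feasible set, every start and all utilities of elasticity at most $R$ if and only if*
$$\gamma R\le2\quad\text{and}\quad(\gamma,R)\ne(1,2).$$
*If $\gamma R<2$, the iterates converge to an optimal point and $\Delta_k=O(1/k)$. For normalized utilities one then has*
$$\frac{\Delta_k}{W^\star}\le\frac{\log\kappa+C}{\gamma(k+1)},\tag{1}$$
*where $C$ depends only on $\gamma$ and $R$.*

For general utilities, let $\bar x$ be the largest coordinate attained in $\mathcal A$, and define
$$\eta(a)=\max_e\ \sup_{0<s\le s'\le\bar x}\ \frac{w_e'(s)}{w_e'(s')}\Bigl(\frac{s}{s'}\Bigr)^{1/(2a)}-1\ \in[0,\infty].$$
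Thus $\eta(a)=0$ when the elasticity is at most $1/(2a)$.

**Theorem 2.** *(a) For normalized utilities, arbitrary steps and every $k$,*
$$\frac{\Delta_k}{W^\star}\le\frac{\log\kappa}{1+t_k}+\sum_{j=1}^k\frac{a_j\,\eta(a_j)^2}{1+t_k-t_j}.\tag{2}$$
*(b) If $a_k\to0$, $t_k\to\infty$, and the bids $sw_e'(s)$ are bounded on $(0,\bar x]$, then $\Delta_k\to0$.*

The bids are bounded whenever $w_e(0)$ is finite, since $sw_e'(s)\le w_e(s)-w_e(0)$. Under strict concavity, $\Delta_k\to0$ forces $x^{(k)}\to x^\star$. So part (b) contains the main theorem of [1].

### 1.5 The three questions are now answered

Under bounded elasticity the steps need not vanish. If $R<2$, the network may even take the full step $\gamma=1$ on any topology.

Bound (2) supplies the rate, and Section 3 shows that its leading constant and the exponent on $\eta$ are optimal. For fixed $R$, $\kappa\le n$ and small $\varepsilon$, the original steps need $n^{\Omega(1/\varepsilon)}$ iterations to guarantee relative error $\varepsilon$. A constant step below the threshold needs $O(\varepsilon^{-1}\log n)$.

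Strict concavity and polyhedrality can be dropped. A uniform rate does require control of $w_e'$: Section 3 shows that none exists under the hypotheses of [1] alone.

### 1.6 Nontriviality of the contribution

1) *Spurious rest points.* Iterates can linger near nonoptimal rest points on the faces of $\mathcal A$, where $W$ barely increases. We build a potential from the utilities that still records progress there.

2) *Overshooting.* Near the threshold, a step can carry users far past the rates they want at the current prices. We control this with a Lyapunov function that compares two consecutive proportionally fair allocations.

### 1.7 Organization

Section 2 proves Theorems 1 and 2. Section 3 gives lower bounds and the resulting rates, and Section 4 concludes. Appendix A contains the oscillating examples, and Appendix B proves a scalar lemma.

## 2. Proof of Convergence

We first record the optimality condition of the network update. We then define the potential and bound its change over one step. Next we construct the Lyapunov function for constant steps. The theorems follow by summation.

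### 2.1 The network update

Consider one step $x\mapsto x^+$ of size $a$, with bids $p$ and proportionally fair point $v>0$. Write
$$\lambda_e=\frac{p_e}{v_e},\qquad r_e=\frac{v_e}{x_e}=\frac{w_e'(x_e)}{\lambda_e},\qquad u_e=r_e-1,\qquad \rho_e=\frac{x_e^+}{x_e}=1+au_e .$$
The weighted AM–GM inequality gives $\rho_e\ge r_e^a$. First-order optimality of $v$ gives
$$\lambda\cdot y\le\lambda\cdot v=\sum_ep_e=:P\qquad\text{for all }y\in\mathcal A.\tag{3}$$
We drop the index $e$ in calculations about a single user.

### 2.2 A potential adapted to the utilities

For $y\in\mathcal A$ with $W(y)>-\infty$, define
$$\chi_e(s)=\int_0^{y_e}\min\{w_e'(\tau),w_e'(s)\}\,d\tau,\qquad H_y(x)=\sum_e\int_{x_e}^{y_e}\frac{\chi_e(s)}{s}\,ds .$$
Explicitly, $\chi_e(s)=y_ew_e'(s)$ for $s\ge y_e$, and $\chi_e(s)=w_e(y_e)-w_e(s)+sw_e'(s)$ for $s<y_e$. The integral formula shows that $\chi_e/w_e'$ is nondecreasing.

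**Lemma 1.** *Let $x\in\mathcal A$ be strictly positive.*

*(a) $\sum_e\chi_e(x_e)(1-1/r_e)\ge W(y)-W(x)$.*

*(b) $H_y(x)\ge W(y)-W(x)$. If $y$ is optimal, then $H_y(x)\to0$ if and only if $x\to y$.*

*(c) For normalized utilities, $\sum_e\chi_e(x_e)\le W^\star$ and $H_{x^\star}(x^{(0)})\le W^\star\log\kappa$.*

*Proof.* (a) Concavity gives
$$w_e(y_e)-w_e(x_e)+p_e\le\chi_e(x_e)\le y_e\lambda_er_e .$$
By (3), the upper bound yields $\sum_e\chi_e(x_e)/r_e\le P$. Subtract this from the sum of the lower bounds.

(b) The difference of the two sides is $\sum_e\int_{x_e}^{y_e}(\chi_e(s)/s-w_e'(s))\,ds$. Each integrand has the sign of $y_e-s$. So each term is nonnegative and increases strictly as $x_e$ moves away from $y_e$. This proves the inequality and the "only if" part. The "if" part follows from the definition, since $\chi_e\equiv0$ when $y_e=0$.

(c) Both claims follow from $0\le\chi_e\le w_e(y_e)$. ∎

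**Lemma 2.** *For normalized utilities,*
$$H_y(x)-H_y(x^+)\ge a\bigl[W(y)-W(x)-\eta(a)^2W^\star\bigr].$$

*Proof.* Assume $\eta=\eta(a)<\infty$, and put $\xi=1-r^{-1/2}$. Since $\chi/w'$ is nondecreasing, for $0<s\le\bar x$ we have
$$\chi(s)\ge\frac{\chi(x)}{1+\eta}\Bigl(\frac xs\Bigr)^{1/(2a)}\ \ (s\ge x),\qquad \chi(s)\le(1+\eta)\chi(x)\Bigl(\frac xs\Bigr)^{1/(2a)}\ \ (s\le x).$$
Integrate and use $1-\rho^{-1/(2a)}\ge\xi$. For either sign of $u$,
$$\int_x^{x^+}\frac{\chi(s)}s\,ds\ge a\chi(x)(2\xi-2\eta|\xi|)\ge a\chi(x)(2\xi-\xi^2-\eta^2).$$
Now $2\xi-\xi^2=1-1/r$. Sum over users and apply Lemma 1(a) and (c). ∎

For longer steps we need a different error term. Let
$$q(u)=\min\{u^2,|u|\},\qquad \sigma=\lambda\cdot(v-x)=\sum_e\lambda_ex_eu_e,\qquad D=\sigma+\sum_e\lambda_ex_e\,q(u_e).$$
By (3), $\sigma\ge0$.

**Lemma 3.** *If the elasticity is at most $R$, $a=\gamma$ and $\gamma R\le2$, then*
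$$H_y(x)-H_y(x^+)\ge\gamma\bigl[W(y)-W(x)-16D\bigr].$$

*Proof.* The function $w'$ is locally Lipschitz, and $\chi'(s)=\min\{s,y\}w''(s)\ge-Rw'(s)$ almost everywhere. Put $\tilde x=x(1+\gamma\min\{u,2\})$. Since $\chi\ge0$,
$$\int_x^{x^+}\frac{\chi(s)}s\,ds\ge\chi(x)\log\frac{\tilde x}x-E,\qquad E=R\int_x^{\tilde x}\frac{w(s)-w(x)}s\,ds .$$
Here $\log(\tilde x/x)\ge\gamma\log\min\{r,3\}\ge\gamma(1-1/r)$.

If $u\ge0$, concavity and $p=\lambda xr$ give
$$E\le\tfrac12Rp\gamma^2\min\{u,2\}^2\le6\gamma\lambda x\,q(u).$$

If $u<0$, then for $\tau\in[\rho,1]$ we have $\tau^{-R}\le\tau^{-2/\gamma}\le8\tau^{-2}$. The last inequality is trivial for $\gamma=1$. Otherwise it follows from $\tau\ge1-\gamma$ and $(1-\gamma)^{2-2/\gamma}\le\exp(2)$. Hence, using $r\le\rho$,
$$E\le8Rp\int_\rho^1\frac{1-\tau}{\tau^2}\,d\tau\le\frac{8Rp\gamma^2u^2}{\rho}\le16\gamma\lambda x\,q(u).$$
Sum over users and apply Lemma 1(a). ∎

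### 2.3 Need for a two-step Lyapunov function

Keep the hypotheses of Lemma 3. For each user define
$$z=\frac{w'(x^+)}\lambda,\qquad G=\int_0^u\Bigl[\frac{w'(x(1+\gamma\tau))}\lambda-1\Bigr]d\tau .$$
Then
$$W(x^+)-W(x)=\gamma\sigma+\gamma\sum_e\lambda_ex_eG_e.\tag{4}$$
We compare $z$ and $G$ with
$$z_*=(1+u)(1+\gamma u)^{-2/\gamma},\qquad G_R(u)=\int_0^u\bigl[(1+u)(1+\gamma\tau)^{-R}-1\bigr]d\tau .$$
Monotonicity of $w'$ and the elasticity bound give, for either sign of $u$,
$$G\ge u(z-1),\qquad G\ge G_R(u),\qquad z\text{ lies between }r\text{ and }z_*.\tag{5}$$

When $\gamma(R-1)>1$, $G_R(u)$ is negative for large $u$, so (4) does not show that $W$ increases. We therefore add a correction $\sum_ep_ef(u_e)$. The next lemma, proved in Appendix B, supplies $f$.

**Lemma 4.** *Let $0<\gamma<1$. There are $K>0$ and $f:(-1,\infty)\to(-\infty,4]$ such that the functions*
$$h(u)=(1+u)f(u)-u,\qquad\Lambda(z)=\sup_{u>-1}\,[zf(u)-u]\quad(z>0)$$
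*have the following properties, where $\rho=1+\gamma u$.*

*(a) $q/4\le h\le4q$, and $\Lambda$ is finite and convex with $\Lambda\ge\Lambda(1)=0$.*

*(b) $Ku^2+h(u)-\rho\Lambda(1+u)\ge\frac{3\gamma}{16}u^2$.*

*(c) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, if $|u|\ge\varepsilon$ and $u(z_*-1)<0$, then*
$$KG_{2/\gamma}(u)+h(u)-\rho\Lambda(z_*)\ge c_\varepsilon q(u).$$

For $\gamma<1$, set $\mu=\gamma/K$ and
$$S=\sum_ep_ef(u_e)=\sigma+\sum_e\lambda_ex_eh(u_e),\qquad V=W^\star-W(x)+\mu S .$$
For $\gamma=1$, set $\mu=S=0$. In both cases $0\le S\le4\min\{D,P\}$. We write $V_k,D_k,P_k$ for the values at $x^{(k)}$.

**Lemma 5.** *(a) If $\gamma R<2$, then $V_k-V_{k+1}\ge c_0D_k$ for some $c_0=c_0(\gamma,R)>0$.*

*(b) If $\gamma R=2$ and $\gamma<1$, then $V_k$ is nonincreasing. For each $\varepsilon>0$ there is $c'_\varepsilon>0$ with $V_k-V_{k+1}\ge c'_\varepsilon(D_k-\varepsilon P_k)$.*

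*Proof.* First let $\gamma=1$ and $R<2$. Then $G_R(u)=r\int_1^r(\tau^{-R}-\tau^{-2})\,d\tau$. The ratio $G_R/q$ is continuous and positive for $u\ne0$. It tends to $(2-R)/2$ at $0$, to $1$ at $-1$, and to a positive or infinite limit at $\infty$. So it is bounded away from zero, and (4) and (5) prove (a).

Now let $\gamma<1$. Since $p^+=\lambda x^+z$, the definition of $\Lambda$ gives
$$S^+=\sum_e\lambda_ex_e^+z_ef(u_e^+)\le\lambda\cdot(v^+-x^+)+\sum_e\lambda_ex_e\rho_e\Lambda(z_e).$$
Apply (3) to the *next* proportionally fair point $v^+$:
$$\lambda\cdot(v^+-x^+)\le\lambda\cdot(v-x^+)=(1-\gamma)\sigma\le\sigma .$$
Together with (4), this yields
$$V-V^+\ge\gamma\sigma+\mu\sum_e\lambda_ex_eJ_e,\qquad J=KG+h(u)-\rho\Lambda(z).\tag{6}$$

*Case 1: $u(z-1)\ge0$.* Then $z$ lies between $1$ and $r$. By (5), $J\ge Ku(z-1)+h(u)-\rho\Lambda(z)$, which is concave in $z$. Evaluating at $z=1$ and $z=r$ with Lemma 4(a) and (b) gives $J\ge\frac{3\gamma}{16}q(u)$.

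*Case 2: $u(z-1)<0$.* Then $z$ lies between $1$ and $z_*$, so $\Lambda(z)\le\Lambda(z_*)$. By (5),
$$J\ge Kr\int_0^u\bigl[(1+\gamma\tau)^{-R}-(1+\gamma\tau)^{-2/\gamma}\bigr]d\tau+\bigl[KG_{2/\gamma}(u)+h(u)-\rho\Lambda(z_*)\bigr].$$
The last bracket is positive by Lemma 4(c).

If $\gamma R<2$, the integral is at least a positive multiple of $\min\{u^2,1\}$. Also $r\ge(1-\gamma)^{2/\gamma}$, because $z_*>1$ when $u<0$. Hence $J$ is at least a positive multiple of $q(u)$ in both cases, and (6) proves (a).

If $\gamma R=2$, we have $J\ge0$ always, and $J\ge\min\{c_\varepsilon,3\gamma/16\}\,q(u)$ when $|u|\ge\varepsilon$. The users with $|u_e|<\varepsilon$ contribute at most $\varepsilon\lambda\cdot x\le\varepsilon P$ to $D-\sigma$. This proves (b). ∎

### 2.4 Convergence analysis

*Proof of Theorem 1.* Appendix A proves necessity. For sufficiency, sum Lemma 3 with $y=x^\star$. Since $H_{x^\star}\ge0$ and $V_k$ is nonincreasing,
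$$(k+1)\Delta_k\le\sum_{j=0}^kV_j\le\frac{H_{x^\star}(x^{(0)})}\gamma+(16+4\mu)\sum_{j=0}^kD_j.\tag{7}$$

Suppose $\gamma R<2$. Lemma 5(a) gives $\sum_jD_j\le V_0/c_0$, so $\Delta_k=O(1/k)$. For normalized utilities, $P_0\le W^\star$ and hence $V_0\le(1+4\mu)W^\star$. With Lemma 1(c), this proves (1).

Any cluster point $y$ of the iterates is then optimal. By Lemma 3, $H_y(x^{(k+1)})\le H_y(x^{(k)})+16\gamma D_k$, so $H_y(x^{(k)})$ converges. By Lemma 1(b), the limit is zero and $x^{(k)}\to y$.

Suppose $\gamma R=2$ and $\gamma<1$. Since $\Delta_k\le V_0$, each $w_e(x_e^{(k)})$ is bounded below. The inequality $2^{-R}p_e\le w_e(2x_e)-w_e(x_e)$ then shows that $P_k$ is bounded. As $V_k$ converges, Lemma 5(b) gives $D_k\to0$. Now (7) gives $\Delta_k\to0$. ∎

*Proof of Theorem 2.* (a) Fix $k$ and assume that $\eta(a_1),\dots,\eta(a_k)$ are finite. Put
$$\epsilon_j=a_j\eta(a_j)^2W^\star,\qquad N_i=1+t_k-t_i,\qquad Z_i=\Delta_k+\sum_{j=i+1}^k(a_j\Delta_{j-1}-\epsilon_j).$$
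Sum Lemma 2 over steps $i+1,\dots,k$ and apply Lemma 1(b) at $x^{(k)}$. The choice $y=x^\star$, $i=0$ gives $Z_0\le W^\star\log\kappa$. The choice $y=x^{(i)}$ gives $Z_i\le N_i\Delta_i$. Therefore
$$Z_{i+1}=Z_i-a_{i+1}\Delta_i+\epsilon_{i+1}\le\frac{N_{i+1}}{N_i}Z_i+\epsilon_{i+1}.$$
Divide by $N_{i+1}$ and telescope. Since $Z_k/N_k=\Delta_k$, we obtain (2).

(b) By (3), $\lambda_e\le P/x_e^{(0)}$, so the prices are bounded. If $w_e'(0+)=\infty$, then $r_e>1$ whenever $x_e$ is small enough. Once $a_k\le1/2$, a step can at most halve $x_e$. Hence $s_e=\inf_kx_e^{(k)}>0$.

For such users, replace $w_e$ below $s_e$ by its tangent at $s_e$. This leaves the run unchanged and cannot decrease $\Delta_k$. We may thus assume that the utilities are normalized and that each $\log w_e'$ is continuous on $[0,\bar x]$.

Then $\eta(a)\to0$ as $a\to0$. Indeed, uniform continuity handles the pairs with $\log(s'/s)\le\sqrt a$, and $(s/s')^{1/(2a)}\to0$ uniformly over the other pairs.

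Let $U_k=\inf\{H_y(x^{(k)}):y\text{ optimal}\}\ge\Delta_k$. Lemma 2 gives
$$U_k\le U_{k-1}-a_k\bigl(\Delta_{k-1}-\eta(a_k)^2W^\star\bigr).$$
Fix $\varepsilon>0$. By compactness and Lemma 1(b), there is $\delta>0$ such that $U_k\ge\varepsilon$ implies $\Delta_k\ge\delta$. For large $k$, therefore, $U$ falls by at least $a_k\delta/2$ if $U_{k-1}\ge\varepsilon$, and rises by at most $\varepsilon$ otherwise. Since $t_k\to\infty$, we get $\limsup U_k\le2\varepsilon$. ∎

## 3. Speed of Convergence

We now show that both terms in (2) are needed. The examples use ordinary link constraints and normalized utilities.

**Theorem 3.** *Fix the steps and a horizon $k\ge1$.*

*(a) Let $n\ge3$ and $L_n=\log(n/\log n)$. There is a one-link instance with linear utilities and $\kappa=n$ for which*
$$\frac{\Delta_k}{W^\star}\ge\Bigl(1-\frac1{\log n}\Bigr)\frac{L_n}{t_k+L_n}.$$

*(b) Suppose every $a_j\le1/2$, and let $0<\delta\le1/10$. There is a three-user instance with strictly concave utilities, $\kappa\le3$ and all $\eta(a_j)\le4\delta$, for which $\Delta_j/W^\star\ge\delta^2/10$ for every $j\le k$.*

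*Proof.* (a) Take capacity $n$ and start at $(1,\dots,1)$. Let $w_1(s)=(1+\delta)s$ with $\delta=L_n/t_k$, and $w_e(s)=s$ for $e\ge2$. The link stays full, and $r_1=n(1+\delta)/(n+\delta x_1)\le1+\delta$. Thus $x_1^{(k)}\le\exp(\delta t_k)=n/\log n$. The relative error equals $(1-x_1^{(k)}/n)\,\delta/(1+\delta)$.

(b) Take the three links $x_i+x_j\le2$, $1\le i<j\le3$. Let $g(s)=3-2s$ for $s\le1/2$ and $g(s)=1/s$ otherwise. For some $\theta\in(0,\delta]$, let $\varpi$ equal $1+\delta$ below $1-\theta$, equal $1-2\delta$ above $1+\theta$, and be linear in between. Set
$$w_1'=w_2'=\varpi g,\qquad w_3'=\delta g .$$
Then $W^\star\le10$. Since $sg(s)$ is nondecreasing, $\eta(a)\le3\delta/(1-2\delta)\le4\delta$ for $a\le1/2$.

Consider $x(\xi)=(1+\delta\xi,\,1-\delta\xi,\,1-\delta)$ with $|\xi|\le1$. If $\xi\le-\theta/\delta$, the bids are $(1+\delta,1-2\delta,\delta)$ and $v=x(1)$. This is certified by the prices $(1-2\delta)/(1-\delta)$, $\delta/(1-\delta)$ and $0$ on the links $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. By symmetry, as long as $|\xi_{j-1}|\ge\theta/\delta$, the run follows
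$$\xi_j=(1-a_j)\xi_{j-1}-a_j\operatorname{sgn}\xi_{j-1}.$$

For all but finitely many $\xi_0\in(0,1)$, none of $\xi_0,\dots,\xi_k$ is zero. Choose such a $\xi_0$ and put $\theta=\delta\min_{j\le k}|\xi_j|$. Starting at $x(\xi_0)$ gives $\kappa\le3$, and concavity gives
$$\Delta_j\ge W(1,1,1)-W(x(\xi_j))\ge w_3(1)-w_3(1-\delta)\ge\delta^2.\qquad∎$$

By (a), the coefficient $1$ of $\log\kappa/(1+t_k)$ is optimal as $n\to\infty$ and $t_k/\log n\to\infty$. By (b), the exponent $2$ on $\eta$ cannot be raised, and the hypotheses of [1] admit no uniform rate.

*The original steps.* Let $a_k=1/(k+1)$, let the elasticity be at most $R$, and put $N=\max\{1,\lceil2R\rceil-1\}$. Then $\eta(a_j)=0$ for $j\ge N$, and $x^{(N-1)}\ge x^{(0)}/N$. Applying (2) from $x^{(N-1)}$ gives
$$\frac{\Delta_k}{W^\star}\le\frac{\log(N\kappa)}{\log((k+2)/N)}\qquad(k\ge N-1).$$
With Theorem 3(a), the worst-case rate is $\Theta(1/\log k)$.

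*Hölder marginal utilities.* Fix $0<\nu<1$. Suppose that $\log(w_e'(s)/w_e'(s'))\le\tau^\nu+\tau$ whenever $\tau=\log(s'/s)\ge0$. Then $\eta(a)=O(a^{\nu/(1-\nu)})$ for $a\le1/4$. With the constant step $\frac14k^{-(1-\nu)/(1+\nu)}$, bound (2) gives relative error
$$O\bigl(k^{-2\nu/(1+\nu)}\log(2\kappa k)\bigr).$$

No choice of constant step $\gamma$ improves this exponent. In the construction of (b), take $\xi_j=(-1)^j\gamma/(2-\gamma)$ and $\theta=\delta\gamma/2$. Then $\log\varpi$ changes by at most $4\min\{\delta,\tau/\gamma\}$ between $s$ and $s'$. This is at most $\tau^\nu$ when $\delta$ is a small multiple of $\gamma^{\nu/(1-\nu)}$. Combining with (a) for $n=3$, the worst-case error is at least a constant times
$$\max\{(1+\gamma k)^{-1},\gamma^{2\nu/(1-\nu)}\}=\Omega(k^{-2\nu/(1+\nu)}).$$

## 4. Conclusion

Algorithm 1 converges globally, on every compact convex feasible set, for all constant steps short of those at which two users on one link can oscillate. For arbitrary steps, bound (2) answers the rate question of [1]. Our lower bounds concern this algorithm, and we claim no rate at the critical step $\gamma R=2$. The exact threshold for nonconstant, nonvanishing steps remains open.

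## Appendix A. Counterexamples Beyond the Threshold

Let two users with $w'(s)=s^{-R}$ share a link of capacity $2$. The optimum is $(1,1)$. One step maps $(1+\xi,1-\xi)$ to $(1+\xi^+,1-\xi^+)$, where
$$\xi^+=(1-\gamma)\xi-\gamma\tanh\bigl((R-1)\operatorname{artanh}\xi\bigr).$$
There is a nonoptimal two-cycle whenever some $\xi\in(0,1)$ satisfies
$$\tanh\bigl((R-1)\operatorname{artanh}\xi\bigr)=(2/\gamma-1)\xi .$$
If $\gamma<1$ and $\gamma R>2$, the left side is the larger near $0$ and the smaller near $1$, so a solution exists. If $\gamma=1$ and $R\ge2$, use $w'(s)=s^{-2}$ instead. Every $\xi$ is then a solution.

## Appendix B. Proof of Lemma 4

Put $b=1-\gamma$, $r=1+u$, and
$$K=\frac12+\frac{3\gamma}{2b},\qquad M=\frac98+\gamma+\frac{1/2+\gamma}{1+b}.$$
Then $Kb=\frac12+\gamma=\frac{3\gamma}2+\frac b2$ and $\frac{11}8\le M\le4$. Also
$$bM\le\tfrac18+(1-\gamma^2)+\tfrac14+\tfrac\gamma2\le\tfrac{23}{16}.$$

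For $u\ge0$, let $\omega=\sqrt{1+2u}$ and $\ell=\omega-1$, so that $u=\ell+\ell^2/2$ and $r=(\omega^2+1)/2$. Define
$$f(u)=\begin{cases}(r-1/r)/2,&u\le0,\\ \min\{f_0(u),M\},&u\ge0,\end{cases}\qquad f_0(u)=\ell+\frac{b\ell^3}{6r}.$$
Then $h(u)=u^2/2$ for $u\le0$. For $u\ge0$,
$$h(u)=\min\{h_0(u),\,M+(M-1)u\},\qquad h_0(u)=\frac{\ell^2}2+\Bigl(\frac12+\frac b6\Bigr)\ell^3 .$$

### B.1 Parts (a) and (b)

We first show that
$$u-f(u)\ge f(u)^2/3\qquad(u\ge0).\tag{8}$$
If $f_0(u)\le M$, then $b\ell\le3/2$. Also $\ell/r\le\sqrt2-1<5/12$. Hence $u-f\ge\frac{31}{72}\ell^2$ and $f\le\frac{53}{48}\ell$, which imply (8). If $f_0(u)>M$, apply this case at a point $u_0<u$ where $f_0(u_0)=M$.

Thus $f(u)\le u$ everywhere, and $f(u)$ has the sign of $u$. In the supremum defining $\Lambda(z)$, only $u\le0$ matters when $z\le1$, and only $u\ge0$ matters when $z\ge1$. Direct maximization in the first case, and (8) in the second, give
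$$\Lambda(z)=1-\sqrt{z(2-z)}\quad(z\le1),\qquad \Lambda(1+\zeta)\le\min\{\tfrac34\zeta^2,M\zeta\}\quad(\zeta\ge0).\tag{9}$$
Moreover $\Lambda$ is a supremum of affine functions, one of which is zero, so it is convex and nonnegative.

For $u\ge0$ we have $h\le uf\le4q$. For $0\le u\le2M$ we have $\ell\le4$, so
$$h_0\ge\tfrac12\ell^2(1+\ell)\ge u^2/4,\qquad M+(M-1)u\ge(M-\tfrac12)u\ge u^2/4.$$
For $u\ge1$, both expressions are at least $u/4$. This proves (a).

For (b) with $u<0$, use $\rho\Lambda(1+u)\le u^2$. The left side of (b) is then at least $3\gamma u^2/(2b)$.

For $u\ge0$, we have $\Lambda(1+u)\le h(u)+u^2/2$. This follows from (9), using $h\ge u^2/4$ when $u\le2M$ and $Mu\le u^2/2$ otherwise. Also $\gamma u\Lambda(1+u)\le\gamma Mu^2$. So the left side of (b) is at least $\gamma\bigl(\frac3{2b}-M\bigr)u^2\ge\frac{3\gamma}{16}u^2$.

### B.2 Reduction of part (c)

Let $\phi(u)=\rho z_*=r\rho^{1-2/\gamma}$ and
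$$Q(u)=\int_0^u2\tau(u-\tau)(1+\gamma\tau)^{-1-2/\gamma}\,d\tau,$$
which has the sign of $u$. Differentiation gives
$$\phi'=-b(1+2u)\rho^{-2/\gamma},\qquad\phi''=2b(1+b)u\rho^{-1-2/\gamma}.$$
Hence
$$\phi=1-bu+b(1+b)Q,\qquad G_{2/\gamma}(u)=\frac{r-\phi}{1+b}-u=-bQ.\tag{10}$$
The quantity to be bounded below in (c) is therefore
$$F(u)=h(u)-\bigl(\tfrac{3\gamma}2+\tfrac b2\bigr)Q(u)-\rho\Lambda(z_*).$$

### B.3 Part (c) for $u<0$

Write $u=-t$ and $z_*=1+\zeta$, where $\zeta>0$. By (10),
$$d:=\rho\zeta=t-b(1+b)|Q|\in(0,t).$$
Also $b\le\rho$, so $bz_*\le\rho+d\le2$. Since $1+2/\gamma\ge3$, expansion in a power series gives
$$|Q|\ge t^3\int_0^1\frac{2\tau(1-\tau)}{(1-\gamma t\tau)^3}\,d\tau=t^3\sum_{j\ge0}\frac{j+1}{j+3}(\gamma t)^j\ge\frac{t^3}{3\rho}\Bigl(1+\frac{\gamma t}2\Bigr).\tag{11}$$

Let $\psi(\ell)=\ell^3/(1+\ell)$. Then $\psi''\le2$, $z_*\psi(\zeta)=\zeta^3$ and $0\le z_*\psi'(\zeta)\le3\zeta^2$. Taylor's theorem at $\zeta$ gives
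$$\begin{aligned}\Lambda(z_*)&\le\sup_{\ell\ge0}\Bigl[\zeta\ell-\frac{\ell^2}2+\frac{bz_*}6\psi(\ell)\Bigr]\\&\le\frac{\zeta^2}2+\frac{b\zeta^3}6+\sup_\ell\Bigl[\frac{b\zeta^2}2|\ell-\zeta|-\frac{(\ell-\zeta)^2}6\Bigr]=\frac{\zeta^2}2+\frac{b\zeta^3}6+\frac{3b^2\zeta^4}8 .\end{aligned}$$
Combining this with (11) and $\rho=1-\gamma t$, we get
$$F\ge\frac{t^2-d^2}{2\rho}+\Bigl(\frac{bt^3}{6\rho}-\frac{bd^3}{6\rho^2}\Bigr)-\frac{3b^2d^4}{8\rho^3}+\frac{\gamma^2t^4}{4\rho}+\frac{b\gamma t^4}{12\rho}.$$

Put $X=bdt^3/\rho^2$. We know that $d\le t$, $b\le\rho$ and $t-d\ge b(1+b)t^3/(3\rho)$. So the first four terms are at least
$$\frac{1+b}3X,\qquad-\frac\gamma6X,\qquad-\frac38X,\qquad\frac{\gamma^2}4X,$$
respectively. These sum to $(\frac1{24}+\frac{b^2}4)X\ge0$. Hence $F\ge b\gamma t^4/12$, which proves (c) for $u<0$.

### B.4 Part (c) for $u>0$

Here $z_*\le1/r<1$, because $\rho\ge r^\gamma$. Put $L=\rho\Lambda(z_*)=\rho-\sqrt{\phi(2\rho-\phi)}$. From (10) and $\phi\ge1-bu$,
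$$Q'=\frac{1-\omega^2\phi/(r\rho)}{1+b}\le\min\Bigl\{\frac1{1+b},\frac{u^2}{r\rho}\Bigr\}.\tag{12}$$
If $h=M+(M-1)u$, then $L\le\rho$ and $Q\le u/(1+b)$ give $F\ge u/8$.

It remains to treat $\Gamma=h_0-(\frac{3\gamma}2+\frac b2)Q-L$. Since $\Gamma(0)=0$, it suffices to show that $\Gamma'>0$ for $u>0$ and that $\Gamma'\ge1/6$ for $\omega\ge3$.

Put $m=\ell^2/\omega$ and $\beta(z)=\sqrt{z/(2-z)}$. Differentiation gives
$$h_0'=\frac\ell\omega+\frac{3+b}2m,\qquad L'=\Theta(z_*),\qquad\Theta(z):=\gamma(1-\beta(z))+\frac{b\omega^2}r(1-z)\beta(z).$$
We have $L'\le1$, since $\omega^2/r\le2$ and $(1-z)\beta(z)\le(1-z)\sqrt z\le1/2$. For $\omega\ge3$ it follows that $\Gamma'\ge\frac83-\frac32-1=\frac16$.

Now let $1<\omega\le3$. For $0<z\le1/r$, using $\beta(1/r)=1/\omega$,
$$-z\Theta'(z)=\frac{\beta(z)}{2-z}\Bigl[\gamma+\frac{b\omega^2}r\bigl(z-(1-z)^2\bigr)\Bigr]\le\frac{\gamma r}{\omega^3}+\frac b{r\omega}.$$
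Moreover,
$$\log\frac1{rz_*}=\int_0^u\frac{2b\tau\,d\tau}{(1+\tau)(1+\gamma\tau)}\le\int_0^u\frac{b\tau(2+\gamma\tau)}{(1+\gamma\tau)^2}\,d\tau=\frac{bu^2}\rho .$$
Let $\alpha=\gamma r/\rho\in(0,1)$, so that $1-\alpha=b/\rho$ and $1/\rho=1-\alpha+\alpha/r$. Integrating $\Theta'$ from $z_*$ to $1/r$ yields
$$L'\le\frac{\gamma\ell}\omega+b\Bigl[\frac{u\omega}{r^2}+\alpha\frac{u^2}{\omega^3}+(1-\alpha)\frac{u^2}{r\omega}\Bigr].\tag{13}$$

Substituting $u=(\omega^2-1)/2$ verifies the identities
$$\frac{u^2}m=\frac{\omega(\omega+1)^2}4,\qquad 1-\frac{u^2}{mr^2}=\frac{\ell^2(\omega^2+\omega+1)}{4r^2},\qquad \frac\ell\omega-\frac{u\omega}{r^2}=\frac m{2r}\Bigl(\frac{u\omega}r-1\Bigr).$$
The second identity and (12) give $\gamma Q'\le\alpha m$. With (12) and (13), we obtain
$$\begin{aligned}\frac{\Gamma'}b&\ge\frac\ell\omega-\frac{u\omega}{r^2}+\frac{3m}{2\rho}+\frac m2-\frac{u^2}{2r\rho}-\alpha\frac{u^2}{\omega^3}-(1-\alpha)\frac{u^2}{r\omega}\\&=\frac m{8r}\bigl[(1-\alpha)B_0+\alpha B_1\bigr],\end{aligned}$$
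where
$$B_0=\frac{4u\omega}r-\ell^2(\omega-2),\qquad B_1=\frac{4u\omega}r+\frac{\ell^2(\omega^2+\omega+1)}r-\frac{\ell^2(\omega^2+4\omega+1)}{\omega^2}.$$
Finally, $u\omega/r\ge\ell$ and $\ell\le2$. Therefore $B_0\ge2\ell>0$, and
$$B_1\ge4\ell+2\ell^2-\ell^2-\frac{4\ell^2}\omega-\frac{\ell^2}{\omega^2}>0 .$$
So $\Gamma'>0$, which completes the proof. ∎
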